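\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Error of Smooth Convex Source Separation under Random Context,\\ with Application to Label-Free Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextually supervised source separation splits an aggregate signal by solving a convex program whose losses may couple all time points. Its error analysis has been limited to squared loss. We determine the first-order error of the fitted coefficients for general convex losses. We require that one loss is smooth, that the sources under study are penalized through their deviations from the features, and that the average curvature does not vanish. The noise may be anything independent of the features that contains a white Gaussian component. The features must be random, concentrated and few relative to the signal length, with their mean absorbed by the other sources; they may be non-Gaussian and correlated in time. For temporally uncorrelated features, the least-squares error formula holds with the noise variance replaced by an effective variance. This quantity can be estimated from the aggregate, so losses can be chosen without labels. The main tool is a Hanson--Wright inequality in which the quadratic form is replaced by an arbitrary smooth convex function. For nonsmooth losses the formula can fail; we prove a bound of the same order for Lipschitz losses and features independent across time.
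\end{abstract}

\section{Introduction}

We study \emph{contextually supervised source separation}, introduced by Wytock and Kolter \cite{wk}. One observes a sum of signals, such as the hourly reading of a power meter, together with features that predict each signal, such as temperature. A convex program then fits the signals and their coefficients jointly. Much of the appeal lies in the freedom to choose the losses. Absolute losses, sliding windows and total variation penalties each describe a kind of source, and in \cite{wk} such choices reduced the error on synthetic data by a quarter.

The theory in \cite{wk} covers only squared loss. There the squared error for source $i$ is at most $\sigma^2 n_i\rho_i$ in expectation, where $n_i$ counts its features and $\rho_i$ measures their correlation with the features of other sources. The authors suggest that this case reflects the behavior of the general program on long signals. They also propose calibrating the model with a small amount of labeled data. Neither question is within reach of the usual theory of M-estimation. Once the signals are eliminated, what remains is a convex function of the entire residual vector. It is not a sum over time, its Hessian is typically discontinuous, and its interactions can have unbounded range.

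In this work we show that a smooth function of this kind is nevertheless quadratic to first order, when evaluated at a noisy point along random features. No locality or stationarity of the losses is needed. Under the assumptions of Section \ref{sec-theory}, our contributions are 1) a Hanson--Wright inequality for smooth convex functions; 2) the first-order error of separation programs with one smooth loss, and a bound on the order of the error for Lipschitz losses with independent rows of features; and 3) in the smooth case, estimates of this error that use no labels.

\section{Related work}

Separation by minimizing a sum of convex losses is developed in general form by Meyers and Boyd \cite{mb}. Their models always include a residual component with squared loss, which supplies the smoothness that we assume. Sharp recovery thresholds for convex demixing are known when the sources are randomly rotated \cite{mt}. In additive regression, one component can be estimated at its own rate under squared loss and entropy conditions on the others \cite{gm,hw}.

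The sandwich formula for regression with a growing number of features goes back to Huber \cite{huber}. Later expansions \cite{mammen,bk} also concern losses that are sums over observations. For non-separable losses, exact errors are known for designs with independent Gaussian entries \cite{tah,bmn}, even when the number of features is proportional to the sample size, a regime we do not treat. Universality results such as \cite{hs} remove Gaussianity but return to separable losses. We allow a non-separable loss together with a design that is neither Gaussian nor independent across time. Choosing a separable loss from an estimate of its sandwich variance is studied in \cite{bs,fkxs}. Our calibration procedures borrow the Monte Carlo divergence estimate of \cite{rbu} and the idea of redrawing covariates from \cite{cfjl}.

On the probabilistic side, Adamczak \cite{adamczak} extended the Hanson--Wright inequality \cite{rv} to vectors with convex concentration, and Lemma \ref{lem-conc} follows his truncation argument. Bounds for general smooth functions, such as \cite{aw}, control deviations from the mean. Our difficulty is to identify that mean when the perturbation is too long for a Taylor expansion and its coordinates cannot be replaced one at a time. We do so by studying a posterior distribution in a Gaussian channel, in the spirit of \cite{eldan}.

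\section{Optimization formulation}

We observe $\bar y=\sum_{i=1}^k y_i\in\R^T$ and features $X_i\in\R^{T\times n_i}$. Call sources $1,\dots,q$ the \emph{foreground}; these are the ones whose error we study. The rest, if any, form the \emph{background}. A source may have no features. The program is
\begin{equation}\label{eq-program}
\begin{split}
\text{minimize}\quad&\sum_{i\le q}\big\{\ell_i(y_i-X_i\theta_i)+h_i(\theta_i)\big\}
+\sum_{j>q}\big\{\ell_j(y_j,X_j\theta_j)+g_j(y_j)+h_j(\theta_j)\big\}\\
\text{subject to}\quad&\textstyle\sum_{i=1}^k y_i=\bar y.
\end{split}
\end{equation}
All terms are closed, convex and nonnegative, and each brace is finite somewhere. This is the program of \cite{wk} with one restriction: a foreground source is penalized through its deviation $y_i-X_i\theta_i$, so any temporal penalty is part of $\ell_i$. Section \ref{sec-examples} shows that without this restriction the estimate can be inconsistent.

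Let $X\in\R^{T\times n}$ and $\theta\in\R^n$ concatenate the foreground features and coefficients, and let $h=\sum_{i\le q}h_i$. Eliminating all other variables gives
\begin{equation}\label{eq-reduced}
\hat\theta\in\arg\min_\theta\; L(\bar y-X\theta)+h(\theta).
\end{equation}
Here $L(z)$ is the infimum of $\sum_{i\le q}\ell_i(e_i)$ plus the background terms, subject to $\sum_{i\le q}e_i+\sum_{j>q}y_j=z$. The function $L$ is convex.

We call a convex function \emph{smooth} if its gradient is $1$-Lipschitz; other constants are handled by rescaling the objective. If a single foreground loss is smooth, then so is $L$, whatever the other terms are. Indeed, $L$ is an infimum of translates of that loss plus constants, so $\frac12\|z\|^2-L(z)$ is convex. For the same reason, if one foreground loss is $\lambda$-Lipschitz for $\|\cdot\|_1$, then so is $L$.

Finally, let $V$ be the subspace of directions along which $L$ is constant. It contains the features of any background source that is penalized only through its deviation, such as a base load with free hour-of-day coefficients.

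\section{Theoretical analysis}\label{sec-theory}

We assume that
\begin{equation}
\bar y=X\theta^\star+b+w,
\end{equation}
where $w$ is white Gaussian noise and $b$ collects the background and all remaining noise. We condition throughout on $b$ and on the background features, so these are arbitrary and fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|\delta\|_S^2=\delta^\top S\delta$, and $\langle A,A'\rangle=\tr A^\top A'$. The letters $C,c$ denote positive universal constants.

A random vector $\xi$ is \emph{$B$-concentrated} if
\[
\E e^{\eta(f(\xi)-\E f(\xi))}\le e^{\eta^2B^2/2}
\quad\text{for all $\eta\in\R$ and all convex $1$-Lipschitz $f$.}
\]
This holds for $B$-Lipschitz images of a standard Gaussian vector, and for vectors with independent coordinates bounded by $cB$ \cite{ledoux}. It implies $\Cov\xi\preceq B^2I$.

\medskip\noindent\textbf{Assumption A.}
(i) The noise $w\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $X$.
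(ii) The columns of $\E X$ lie in $V$.
(iii) With $\Xi=X-\E X$, the matrix $S=\E\,\Xi^\top\Xi$ is invertible, and $\Xi\delta$ is $(K\|\delta\|_S/\sqrt T)$-concentrated for every $\delta\in\R^n$.

\medskip
Necessarily $K\ge1$. Condition (ii) prevents the arbitrary vector $b$ from imitating the mean of the features. It gives $L(\bar y-X\theta)=L(b+w-\Xi(\theta-\theta^\star))$.

For smooth $L$ the Hessian exists almost everywhere and lies between $0$ and $I$. Define
\[
u=\nabla L(b+w),\qquad H=\E\nabla^2L(b+w),\qquad
\Gamma=\E\,\Xi^\top H\Xi,\qquad \Omega=\E\,\Xi^\top uu^\top\Xi,
\]
and let $\gamma=\lambda_{\min}(S^{-1}\Gamma)$. Our first result replaces \eqref{eq-reduced} by a penalized least-squares problem.

\begin{theorem}\label{thm-main}
Let $L$ be smooth and let Assumption A hold. Take $s\ge1$ and $r\ge\sigma\sqrt{n+s}$ such that $\beta=\big(Kr/(\sigma\sqrt T)\big)^{1/2}\le\frac12$, and put $\epsilon=C\beta\log(1/\beta)$. With probability at least $1-e^{-s}$,
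\begin{equation}\label{eq-expansion}
\sup_{\|\delta\|_S\le3r}\Big|L(b+w-\Xi\delta)-L(b+w)+u^\top\Xi\delta-\tfrac12\delta^\top\Gamma\delta\Big|\le\epsilon r^2.
\end{equation}
Suppose also that $\gamma\ge5\epsilon$, and let
\[
\tilde\theta=\arg\min_\theta\;\tfrac12\|\theta-\theta^\star\|_\Gamma^2-u^\top\Xi(\theta-\theta^\star)+h(\theta).
\]
Whenever \eqref{eq-expansion} holds and $\|\tilde\theta-\theta^\star\|_S\le r$, problem \eqref{eq-reduced} has a solution, and every solution satisfies $\|\hat\theta-\tilde\theta\|_S\le r\sqrt{5\epsilon/\gamma}$.
\end{theorem}

The size and complexity of the background enter only through $u$ and $H$. When $h=0$, the vector $\tilde\theta-\theta^\star=\Gamma^{-1}\Xi^\top u$ has mean zero and covariance $\Gamma^{-1}\Omega\Gamma^{-1}$. Write $r_0^2=\tr S\Gamma^{-1}\Omega\Gamma^{-1}$ for its mean squared length.

To measure the error of source $i$, put
\[
N_i=\E X_i^\top X_i,\qquad \rho_i=\lambda_{\max}\big(N_i(S^{-1})_{ii}\big).
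\]
These are population versions of the quantities in \cite{wk}. By the Schur complement formula, $\|\delta_i\|_{N_i}^2\le\rho_i\|\delta\|_S^2$, so every bound in $\|\cdot\|_S$ transfers to the individual sources.

We call the features \emph{white} if the rows of $\Xi$ are uncorrelated and have a common covariance. In that case $\gamma=\tr H/T$, and we define the \emph{effective variance}
\begin{equation}
\tau^2=\frac{\E\|u\|^2}{\gamma^2\,T}.
\end{equation}

\begin{theorem}\label{thm-formula}
Consider a sequence of problems satisfying Assumption A, with $L$ smooth, $h=0$, $\sigma$ fixed, $\gamma$ bounded away from zero and $K^2r_0^2/T\to0$. Let $\hat z=\bar y-X\hat\theta$.
\begin{enumerate}
\item[(a)] We have $\|\hat\theta-\theta^\star-\Gamma^{-1}\Xi^\top u\|_S=o_P(r_0)$. For white features, $r_0^2=\tau^2n$ and the leading term satisfies
\begin{equation}\label{eq-formula}
\E\|\tilde\theta_i-\theta_i^\star\|_{N_i}^2=\tau^2\tr N_i(S^{-1})_{ii}\le\tau^2n_i\rho_i.
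\end{equation}
\item[(b)] Let $X'=\E X+\Xi'$ be an independent copy of $X$, and let $\hat\theta'$ minimize $L(\hat z-X'\theta)$. Then $\|\hat\theta'-\Gamma^{-1}\Xi'^\top u\|_S=o_P(r_0)$.
\item[(c)] Suppose that the features are white and $\tau$ is bounded. Draw an independent $\zeta\sim\mathcal N(0,I)$, put $\kappa=\sqrt{n/T}$, and set
\[
\hat\gamma=\frac{L(\hat z+\kappa\zeta)+L(\hat z-\kappa\zeta)-2L(\hat z)}{n},\qquad
\hat\tau^2=\frac{\|\nabla L(\hat z)\|^2}{\hat\gamma^2\,T}.
\]
Then $\hat\tau/\tau\to1$ in probability.
\end{enumerate}
\end{theorem}

Equation \eqref{eq-formula} is the formula of \cite{wk} with $\tau^2$ in place of the noise variance. It divides the modeling problem in two: the correlations between features determine the trace, and the losses act through a single number shared by all foreground sources.

The growth condition is mild. Since $\Omega\preceq K^2(\E\|u\|^2/T)S$, it holds whenever $n=o(T)$, provided $K$ and $\E\|u\|^2/T$ are bounded. This range cannot be enlarged, since least squares with independent Gaussian features has error $\sigma^2nT/(T-n-1)$.

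Parts (b) and (c) give calibration without labels. By (b), fitting the residual to an irrelevant copy of the context, such as an independent year of weather, produces coefficients whose leading term has the same law as that of the true error. In (c), $\nabla L(\hat z)$ is the Lagrange multiplier of the sum constraint, and $\hat\gamma$ costs two more solves. Among a fixed finite list of programs satisfying the hypotheses, the one with the smallest $\hat\tau$ has effective variance within a factor $1+o_P(1)$ of the best.

Without smoothness the formula can fail (Section \ref{sec-examples}). The order of the error survives for programs that contain an absolute loss.

\begin{theorem}\label{thm-lip}
Let $L$ be convex and $\lambda$-Lipschitz for $\|\cdot\|_1$, and let $h=0$. Let Assumption A hold, and suppose that the rows of $\Xi$ are independent with a common covariance. Suppose that
\[
\gamma_0=\frac{2}{\sigma^2T}\,\E\big[L(b+w)-L(b+w/2)\big]>0.
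\]
For $s\ge1$ put $\tau_0=\lambda/\gamma_0$ and $r^2=CK^2\tau_0^2\big(n\log(2\tau_0/\sigma)+s\big)$. If $K^3\tau_0r\le c\sigma^2\sqrt T$, then with probability at least $1-e^{-s}$ problem \eqref{eq-reduced} has a solution, and every solution satisfies $\|\hat\theta-\theta^\star\|_S\le r$.
\end{theorem}

With source $i$ as the only foreground source that has features, and $K$, $\tau_0/\sigma$ and $s$ bounded, its squared error is again of order at most $\sigma^2n_i\rho_i$.

\subsection{Proofs}

Theorems \ref{thm-main} and \ref{thm-formula} rest on the following inequality.

\begin{theorem}[Nonlinear Hanson--Wright inequality]\label{thm-hw}
Let $f:\R^T\to\R$ be smooth and convex, $w\sim\mathcal N(0,\sigma^2I)$ and $H=\E\nabla^2f(w)$. Let $\xi$ be independent of $w$, centered and $B$-concentrated, with covariance $\Sigma$ and $0<B\le\sigma$. For $s\ge1$, with probability at least $1-e^{-s}$,
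\[
\Big|f(w+\xi)-f(w)-\nabla f(w)^\top\xi-\tfrac12\langle H,\Sigma\rangle\Big|
\le C\sqrt{B/\sigma}\,\big(\tr\Sigma+\sigma^2s\big).
\]
\end{theorem}

The length of $\xi$ is unrestricted, and the dimension does not appear. The proof has three steps. We first show concentration in $\xi$ for fixed $w$. We then compute the mean over $\xi$ and a Gaussian noise of any level $\kappa\ge B$. Finally, we spend a small part of $w$ on this computation and show that the rest hardly affects the result.

Until the end of that proof, write $a^2=\tr\Sigma$. Since $\Sigma\preceq B^2I$, we have $\|\Sigma\|_F\le Ba$.

\begin{lemma}\label{lem-conc}
Let $R$ be smooth and convex with $\nabla R(0)=0$, and let $\bar R=R(\xi)-\E R(\xi)$. For $s\ge1$ and $|\eta|\le c/B^2$,
\[
P\big(|\bar R|>C(Ba\sqrt s+B^2s)\big)\le e^{-s},\qquad
\E e^{\eta\bar R}\le2e^{C\eta^2B^2a^2}.
\]
\end{lemma}

\begin{proof}
For $s>0$ let $\varrho=a+B\sqrt{2s}$, so that $P(\|\xi\|>\varrho)\le e^{-s}$. Consider the supremum of the tangent planes to $R$ at points of the ball of radius $\varrho$. It is convex and equals $R$ on that ball. It is $\varrho$-Lipschitz because $\|\nabla R(x)\|\le\|x\|$. Hence, for an independent copy $\xi'$, the variable $Y=R(\xi)-R(\xi')$ satisfies
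\[
P\big(|Y|>2B\varrho\sqrt s\big)\le4e^{-s}.
\]
Integrating gives $\|Y\|_{L^p}\le C(Ba\sqrt p+B^2p)$ for $p\ge1$. By Jensen's inequality the same bound holds for $\bar R$, and Markov's inequality with $p=s$ gives the first claim. Since $Y$ is symmetric,
\[
\E e^{\eta\bar R}\le\E e^{\eta Y}\le1+\sum_{p\ge1}\frac{(C\eta^2B^2a^2)^p}{p!}+\sum_{p\ge1}(C\eta B^2)^{2p},
\]
which gives the second.
\end{proof}

Let $\zeta\sim\mathcal N(0,I)$ be independent of $\xi$, and define $H_\kappa(z)=\E\nabla^2f(z+\kappa\zeta)$. Gaussian integration by parts gives $H_\kappa(z)=\E[\nabla f(z+\kappa\zeta)\zeta^\top]/\kappa$. Bessel's inequality gives $\|\E U\zeta^\top\|_F^2\le\E\|U\|^2$ for any random vector $U$. Therefore
\begin{equation}\label{eq-frob}
\|H_\kappa(z)-H_\kappa(z')\|_F\le\|z-z'\|/\kappa.
\end{equation}

The next lemma is the central step. Its idea is that a noisy observation of $\xi$ carries too little information to change the covariance of $\xi$.

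\begin{lemma}\label{lem-mean}
For every $z\in\R^T$ and $\kappa\ge B$,
\[
\Big|\E\big[f(z+\kappa\zeta+\xi)-f(z+\kappa\zeta)\big]-\tfrac12\langle H_\kappa(z),\Sigma\rangle\Big|
\le C\frac B\kappa(a^2+\kappa^2).
\]
\end{lemma}

\begin{proof}
We may take $z=0$. Subtracting a linear function from $f$ changes neither side, so we may also assume $\E\nabla f(\kappa\zeta)=0$. For $\alpha\in[0,1]$ put $Z=\kappa\zeta+\alpha\xi$. The expectation in the statement is $\int_0^1\E[\nabla f(Z)^\top\xi]\,d\alpha$. It suffices to show that the integrand is within the stated error of $\alpha\langle H_\kappa(0),\Sigma\rangle$.

Let $\mu$ be the law of $\xi$. Its conditional law given $Z=y$ is
\[
\mu_y(dx)\propto\exp\Big(\frac{\alpha y^\top x}{\kappa^2}-\frac{\alpha^2\|x\|^2}{2\kappa^2}\Big)\mu(dx).
\]
Write $m_y$ and $\Sigma_y$ for its mean and covariance, and $d_y=\mathrm{KL}(\mu_y\|\mu)$. Differentiation gives $\nabla_ym_y=\alpha\Sigma_y/\kappa^2$. The mean of $d_Z$ is the mutual information between $\xi$ and $Z$, so
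\begin{equation}\label{eq-info}
\E d_Z\le\E\,\mathrm{KL}\big(\mathcal N(\alpha\xi,\kappa^2I)\,\|\,\mathcal N(0,\kappa^2I)\big)\le\frac{a^2}{2\kappa^2}.
\end{equation}

We use the entropy inequality $\int\psi\,d\mu_y\le d_y+\log\int e^\psi d\mu$ twice. For linear $\psi$ it gives $\|m_y\|^2\le2B^2d_y$. Next take $0\preceq A\preceq I$, and apply Lemma \ref{lem-conc} to $R(x)=\frac12x^\top Ax$ with $\eta=\pm c/(B\kappa)$. This gives
\[
\big|\langle A,\Sigma_y+m_ym_y^\top-\Sigma\rangle\big|\le CB\kappa(d_y+1)+CBa^2/\kappa.
\]
The right side does not depend on $A$. By \eqref{eq-info} and $B\le\kappa$,
\begin{equation}\label{eq-posterior}
\E\|m_Z\|^2\le\frac{B^2a^2}{\kappa^2},\qquad
\E\sup_{0\preceq A\preceq I}\big|\langle A,\Sigma_Z-\Sigma\rangle\big|\le C\frac B\kappa(a^2+\kappa^2).
\end{equation}

We now use the Gaussian covariance identity \cite{hps}. If the maps $U,W$ and their Jacobians are square integrable, and $\zeta^\varrho$ is a standard Gaussian vector with correlation $\varrho$ to $\zeta$, then
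\[
\E\,U(\zeta)^\top W(\zeta)=(\E U)^\top\E W+\int_0^1\E\langle\nabla U(\zeta^\varrho),\nabla W(\zeta)\rangle\,d\varrho.
\]
We have $\E[\nabla f(Z)^\top\xi]=\E[\nabla f(Z)^\top m_Z]$. Apply the identity conditionally on $\xi$, with $U=\nabla f(Z)$ and $W=m_Z$. The integrability holds for almost every $\xi$, since $\nabla f$ is Lipschitz and $\E\|\Sigma_Z\|_F^2\le\E\|\xi\|^4<\infty$. We obtain
\[
\E[\nabla f(Z)^\top\xi]
=\E\big[\E[\nabla f(Z)\mid\xi]^\top\E[m_Z\mid\xi]\big]
+\alpha\int_0^1\E\big\langle\nabla^2f(\kappa\zeta^\varrho+\alpha\xi),\Sigma_Z\big\rangle\,d\varrho.
\]
Our normalization gives $\|\E[\nabla f(Z)\mid\xi]\|\le\|\xi\|$. So the first term is at most $Ba^2/\kappa$ in absolute value, by \eqref{eq-posterior}.

In the second term the Hessian lies between $0$ and $I$, so \eqref{eq-posterior} lets us replace $\Sigma_Z$ by $\Sigma$. What remains is $\alpha\E\langle H_\kappa(\alpha\xi),\Sigma\rangle$. By \eqref{eq-frob}, this is within $a\|\Sigma\|_F/\kappa\le Ba^2/\kappa$ of $\alpha\langle H_\kappa(0),\Sigma\rangle$.
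\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hw}]
Let $\kappa=\sqrt{B\sigma}\in[B,\sigma]$. Write $w=\tilde w+\kappa\zeta$, with $\tilde w\sim\mathcal N(0,(\sigma^2-\kappa^2)I)$ independent of $\zeta$. Put
\[
R_w(x)=f(w+x)-f(w)-\nabla f(w)^\top x,\qquad
\phi(w)=\E_\xi R_w(\xi)=\E_\xi f(w+\xi)-f(w).
\]
The quantity to be bounded is the sum of four terms.
\begin{enumerate}
\item The term $R_w(\xi)-\phi(w)$ has absolute value at most $C(Ba\sqrt s+B^2s)$, except with probability $e^{-s}$. This is Lemma \ref{lem-conc} applied conditionally on $w$.
\item The term $\phi(w)-\E_\zeta\phi(w)$ has absolute value at most $\kappa a\sqrt{2s}$, except with probability $2e^{-s}$. This is Gaussian concentration in $\zeta$, since $\|\nabla\phi\|\le\E\|\xi\|\le a$.
\item The term $\E_\zeta\phi(w)-\frac12\langle H_\kappa(\tilde w),\Sigma\rangle$ has absolute value at most $C(B/\kappa)(a^2+\kappa^2)$, by Lemma \ref{lem-mean}.
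\item The term $\frac12\langle H_\kappa(\tilde w)-H,\Sigma\rangle$ has mean zero, and is $(Ba/\kappa)$-Lipschitz in $\tilde w$ by \eqref{eq-frob}. Its absolute value is at most $(B/\kappa)\sigma a\sqrt{2s}$, except with probability $2e^{-s}$.
\end{enumerate}
Since $B/\kappa=\kappa/\sigma=\sqrt{B/\sigma}\le1$, each bound is at most $C\sqrt{B/\sigma}(a^2+\sigma^2s)$. Replacing $s$ by $s+2$ gives the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
All nets are taken in $\|\cdot\|_S$. The unit sphere has a $\frac12$-net of at most $5^n$ points. By concentration of the norm, except with probability $e^{-s-1}$, every point of this net satisfies
\[
\|\Xi\delta\|\le1+K\sqrt{2(s+1+n\log5)/T}\le1+2\beta^2\le\tfrac32.
\]
On this event,
\begin{equation}\label{eq-op}
\|\Xi\delta\|\le3\|\delta\|_S\quad\text{for all }\delta.
\end{equation}

The ball of radius $3r$ has a $\beta r$-net of at most $(7/\beta)^n$ points. At each point apply Theorem \ref{thm-hw} to $f=L(b+\cdot)$ and $\xi=-\Xi\delta$. Use $B=3\beta^2\sigma\le\sigma$, and $s+1+n\log(7/\beta)$ in place of $s$. Here $\tr\Sigma\le9r^2$ and $\langle H,\Sigma\rangle=\delta^\top\Gamma\delta$. Thus the bound \eqref{eq-expansion} holds on the net, except with probability $e^{-s-1}$.

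By \eqref{eq-op}, $\|\nabla R_w(x)\|\le\|x\|$ and $\Gamma\preceq S$, the expression in \eqref{eq-expansion} is $30r$-Lipschitz on the ball. Passing from the net to the ball therefore costs $30\beta r^2$, which proves \eqref{eq-expansion}.

The last step is the usual argument for convex processes \cite{hp}. Let $\Phi$ be the objective in \eqref{eq-reduced} minus $L(b+w)$, and let $\tilde\Phi$ be the objective defining $\tilde\theta$. If $\|\theta-\tilde\theta\|_S=r\sqrt{5\epsilon/\gamma}\le r$, then strong convexity gives
\[
\Phi(\theta)\ge\tilde\Phi(\theta)-\epsilon r^2\ge\tilde\Phi(\tilde\theta)+\tfrac32\epsilon r^2>\Phi(\tilde\theta).
\]
As $\Phi$ is closed and convex, it attains its minimum, and only inside this sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-formula}]
We have $\E uw^\top=\sigma^2H$. The matrix Cauchy--Schwarz inequality gives first $\E uu^\top\succeq\sigma^2H^2$, and then
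\[
\Omega\succeq\sigma^2\E\,\Xi^\top H^2\Xi\succeq\sigma^2\Gamma S^{-1}\Gamma.
\]
Hence $r_0^2\ge\sigma^2n$. Fix $A\ge\max(2,1/\sigma)$, and take $r=Ar_0$ and $s=A$. Then $r^2\ge\sigma^2(2n+s)$ and $\epsilon\to0$. Each statement below holds outside an event of probability $O(A^{-2})$, and at the end we let $A\to\infty$.

(a) Markov's inequality gives $\|\tilde\theta-\theta^\star\|_S\le r$. Theorem \ref{thm-main} then gives $\|\hat\theta-\tilde\theta\|_S=o(r_0)$, and in particular $\|\hat\theta-\theta^\star\|_S\le2r$. For white features, $\Cov(\Xi\delta)=(\|\delta\|_S^2/T)I$. So $\Gamma=\gamma S$ and $\Omega=(\E\|u\|^2/T)S$. Thus $\Cov\tilde\theta=\tau^2S^{-1}$, which gives \eqref{eq-formula}.

(b) A sum of independent $B$- and $B'$-concentrated vectors is $\sqrt{B^2+B'^2}$-concentrated, as one sees by integrating over one vector at a time. Hence $[\Xi,\Xi']$ satisfies Assumption A with the same $K$. Its matrices are $S\oplus S$ and $\Gamma\oplus\Gamma$.

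Apply \eqref{eq-expansion} to this design at $(\hat\theta-\theta^\star,\theta)$. Uniformly over $\|\theta\|_S\le2r$, the function $L(\hat z-X'\theta)$ is within $\epsilon r^2$ of a constant plus $\frac12\|\theta\|_\Gamma^2-u^\top\Xi'\theta$. By Markov's inequality, the minimizer $\Gamma^{-1}\Xi'^\top u$ of this quadratic has norm at most $r$. The last step of the preceding proof now applies.

(c) Since $K\ge1$, the design $[\Xi,\zeta]$ also satisfies Assumption A with the same $K$. Its matrices are $S\oplus T$ and $\Gamma\oplus\tr H$. Note that $\kappa^2T=n\le r^2$. Apply \eqref{eq-expansion} at $(\hat\theta-\theta^\star,\pm\kappa)$ and $(\hat\theta-\theta^\star,0)$. The linear terms cancel in the second difference, and
\[
|\hat\gamma-\gamma|\le4\epsilon r^2/n=4\epsilon A^2\tau^2\to0.
\]
By \eqref{eq-op}, $\|\nabla L(\hat z)-u\|\le6r=o(\sqrt T)$. Finally, $\|u\|$ is a $1$-Lipschitz function of $w$, so its variance is at most $\sigma^2$, while $\E\|u\|^2\ge\sigma^2\gamma^2T$. Therefore $\|\nabla L(\hat z)\|^2/\E\|u\|^2\to1$ in probability.
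\end{proof}

For nonsmooth losses the gradient is discontinuous. We use independence of the rows instead, through a lemma that requires no continuity.

\begin{lemma}\label{lem-product}
Let $\xi$ be centered and $B$-concentrated with $B\le1$, and let its coordinates be independent with variance $v$. Let $Z=\zeta+\alpha\xi$ with $\alpha\in[0,1]$. For every measurable $U:\R^T\to[-1,1]^T$ and $\eta\in[0,1]$,
\[
\E\exp\big(\eta\,U(Z)^\top(\xi-\alpha vZ)\big)\le\exp\big(CTB^2(\eta^2+\eta B)\big).
\]
\end{lemma}

\begin{proof}
Put $x_t=\xi_t-\alpha vZ_t$. The pairs $(x_t,Z_t)$ are independent. Condition on $Z$, use $e^x\le1+x+x^2e^{|x|}$, and then average over $Z$. The expectation is at most
\[
\prod_t\Big(1+\eta\,\E\big|\E[x_t\mid Z_t]\big|+\eta^2\E x_t^2e^{|x_t|}\Big).
\]
Since $v\le B^2\le B$, the variable $x_t$ is sub-Gaussian with constant $2B$. So the last expectation is at most $CB^2$.

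With $\varphi$ the standard normal density, the other expectation is the $L^1(dy)$ norm of $\E[(\xi_t-\alpha vy)\varphi(y-\alpha\xi_t)]$. Taylor's formula in $L^1(dy)$ shows that
\begin{align*}
\E[\xi_t\varphi(y-\alpha\xi_t)]&=\alpha vy\varphi(y)+O\big(\E|\xi_t|^3\big),\\
\alpha vy\,\E\varphi(y-\alpha\xi_t)&=\alpha vy\varphi(y)+O\big(v\,\E[|\xi_t|+\xi_t^2]\big).
\end{align*}
Both errors are $O(B^3)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lip}]
Rescale so that $\sigma=\lambda=1$. Then $\tau_0=1/\gamma_0$ and $\gamma_0\le1$. Let $f=L(b+\cdot)$, and let $U$ be a measurable choice of subgradient of $f$. It takes values in $[-1,1]^T$. Define $\Phi(\delta)=f(w-\Xi\delta)-f(w)$.

Fix $\delta$ with $\|\delta\|_S=r$. Put $\xi=-\Xi\delta$, $v=r^2/T$, $B=Kr/\sqrt T$ and $Z_\alpha=w+\alpha\xi$. The hypothesis says that $B\le c\gamma_0/K^2$. We have
\[
\Phi(\delta)=Y+v\int_0^1\alpha\,U(Z_\alpha)^\top Z_\alpha\,d\alpha,\qquad
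Y=\int_0^1U(Z_\alpha)^\top(\xi-\alpha vZ_\alpha)\,d\alpha.
\]
By Jensen's inequality, $Y$ and $-Y$ satisfy the bound of Lemma \ref{lem-product}. Chernoff's bound, with $\eta$ a small multiple of $\gamma_0/K^2$, gives
\[
P(|Y|>\gamma_0r^2/8)\le2e^{-c\gamma_0^2r^2/K^2}.
\]

By convexity, $U(z)^\top z\ge2[f(z)-f(z/2)]$. With the Lipschitz property this gives
\[
2[f(w)-f(w/2)]-3\|\xi\|_1\le U(Z_\alpha)^\top Z_\alpha\le\|w\|_1+\|\xi\|_1.
\]
The function $2[f(w)-f(w/2)]$ is $3\sqrt T$-Lipschitz and has mean $\gamma_0T$. So it is at least $\frac34\gamma_0T$, except with probability $e^{-c\gamma_0^2T}$. Also $\|w\|_1\le2T$ and $\|\xi\|_1\le2BT\le\gamma_0T/12$, each except with probability $e^{-T/2}$. As $r^2\le T$, we conclude that
\begin{equation}\label{eq-twosided}
\gamma_0r^2/8\le\Phi(\delta)\le3r^2
\end{equation}
except with probability $5e^{-c\gamma_0^2r^2/K^2}$. The same argument applies at radius $4r$.

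Put $\varepsilon=\gamma_0/400$. Apply the lower bound in \eqref{eq-twosided} on an $\varepsilon r$-net of the sphere of radius $r$. Apply the upper bound on a $2r$-net of the sphere of radius $4r$. The nets have at most $(C/\gamma_0)^n$ points together, so by the choice of $r$ all these bounds hold with probability at least $1-e^{-s}$.

The convex hull of the second net contains the ball of radius $2r$, so $\Phi\le48r^2$ on that ball. For $\|\delta\|_S=r$, let $\delta'$ be a nearest point of the first net. The point $\delta''=\delta'+(\delta'-\delta)/\varepsilon$ lies in the ball of radius $2r$, and convexity gives
\[
\Phi(\delta)\ge(1+\varepsilon)\Phi(\delta')-\varepsilon\Phi(\delta'')\ge\gamma_0r^2/8-48\varepsilon r^2>0=\Phi(0).
\]
Hence $\Phi$ attains its minimum, and only inside the sphere of radius $r$.
\end{proof}

\section{Examples}\label{sec-examples}

In this section we check the hypotheses in concrete models, show that a convex loss can reach the minimax bound, and show that two of our restrictions cannot be dropped.

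\textbf{Features}. Suppose that the rows of $[X_1,\dots,X_k]$ are independent draws from a centered nondegenerate Gaussian law, and that the background features lie in $V$. Given the background, $\E X$ is a linear combination of its features, so conditions (ii) and (iii) hold with white features and $K=1$.

For a time-dependent example, let temperature be a daily cycle plus a nondegenerate stationary Gaussian process with bounded spectral density, independent of $b$ and $w$. Let the features be finitely many fixed Lipschitz functions of temperature, such as radial basis functions, with no nontrivial constant combination. Then $S/T$ is bounded below, and $\Xi\delta$ is an $O(\|\delta\|)$-Lipschitz image of a standard Gaussian vector. So $K$ is bounded. The mean $\E X$ is periodic, and free hour-of-day coefficients in the background place it in $V$.

\textbf{Total variation}. Take the most detailed synthetic model of \cite{wk}, with its penalties applied to the deviations. With $D$ the difference operator and fixed positive weights, the two losses are
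\[
\tfrac12\|e_1\|^2+\tfrac\nu2\|De_1\|^2\qquad\text{and}\qquad\lambda\|e_2\|_1+\lambda'\|De_2\|_1.
\]
The first is smooth after rescaling. At the optimal split $z=e_1+e_2$, the vector $u=(I+\nu D^\top D)e_1$ is a subgradient of the second loss at $e_2$. So $\|u\|_\infty\le A:=\lambda+2\lambda'$, and the maximum principle gives $\|e_1\|_\infty\le A$.

For $1<t<T$ put $M_t=|z_{t-1}|+|z_{t+1}|+3A$. If $z_t\ge M_t$, then $e_2$ has a positive strict local maximum at $t$, so $u_t=A$. Likewise $u_t=-A$ if $z_t\le-M_t$. Thus $\partial_t^2L$ integrates to $2A$ over $z_t\in[-M_t,M_t]$. With $\varphi_\sigma$ the density of $w_t$,
\[
H_{tt}\ge2A\,\E\varphi_\sigma(M_t+|b_t|).
\]
If $\|b\|^2=O(T)$, it follows that $\tr H/T$ is bounded below and $\tau$ is bounded. All of Theorem \ref{thm-formula} therefore applies to white features with $K^2n=o(T)$.

\textbf{Log-concave noise}. Here we let $b$ be random, with arbitrary temporal structure.

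\begin{proposition}
Let Assumption A hold with $\E X=0$, white features, $\sigma$ fixed and $K^2n=o(T)$. Let $b$ be log-concave and independent of $(X,w)$, with $\Cov b$ bounded in operator norm. Let $p$ be the density of $b+w$, and let $J=\E\|\nabla\log p(b+w)\|^2$. Then $L=-\sigma^2\log p$ satisfies the hypotheses of Theorem \ref{thm-formula} with probability tending to one, and $r_0^2=(1+o_P(1))\,nT/J$. Every estimator $\check\theta$ satisfies
\[
\sup_{\theta^\star}\E\|\check\theta-\theta^\star\|_S^2\ge nT/J.
\]
\end{proposition}

\begin{proof}
The function $L$ is convex by Pr\'ekopa's theorem. It is smooth because $\nabla^2L(z)=I-\Cov(b\mid b+w=z)/\sigma^2$. Averaged over $b$, the quantities $\tr H$ and $\E_w\|u\|^2$ equal $\sigma^2J$ and $\sigma^4J$. Hence $J\le T/\sigma^2$, and the Cram\'er--Rao inequality shows that $J/T$ is bounded below.

As functions of $b$, both $\sigma\tr H/\sqrt T$ and $(\E_w\|u\|^2)^{1/2}$ are $1$-Lipschitz, the first by \eqref{eq-frob}. A $1$-Lipschitz function of a log-concave vector $b$ has variance at most $C\|\Cov b\|_F$ \cite{lv}, which here is $O(\sqrt T)$. So $\gamma=(1+o_P(1))\sigma^2J/T$ and $\tau^2=(1+o_P(1))T/J$.

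For white features, the Fisher information of $(X,\bar y)$ about $\theta^\star$ is $(J/T)S$. The van Trees inequality \cite{gl} bounds the Bayes error matrix below by the inverse of this matrix plus the information of the prior. Gaussian priors of growing variance give the lower bound.
\end{proof}

\textbf{Smoothness cannot be dropped}. Let $L(z)=\frac12\|z\|^2+|1^\top z|$, $\sigma=1$ and $b=0$. Let $X$ have independent standard Gaussian entries, with $\sqrt T\ll n\ll T$. Then $u=w+\operatorname{sign}(1^\top w)1$. Reading $H$ as $\E uw^\top$, we find $\tau^2\to2$.

Comparing the objective at $\hat\theta$ and at the least-squares estimate $\theta^{\rm ls}$ gives
\[
\|X(\hat\theta-\theta^{\rm ls})\|^2\le2\,|1^\top(\bar y-X\theta^{\rm ls})|=O_P(\sqrt T).
\]
So the squared error is $(1+o_P(1))n$, half of what the formula would predict.

\textbf{Penalties on the source itself}. Minimize $\frac12\|y_1-X\theta\|^2+\frac\nu2\|y_1\|^2+\frac12\|y_2\|^2$ subject to $y_1+y_2=\bar y$, with $\nu>0$. Projecting onto the columns of $X$ gives $\hat\theta=\theta^{\rm ls}/(1+\nu)$, which is inconsistent unless $\theta^\star=0$. The restriction in \eqref{eq-program} therefore cannot simply be removed.

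\section{Conclusion and discussion}

Under Assumption A, with one smooth loss and curvature bounded below, the squared-loss analysis of contextual supervision describes the general convex program to first order. For white features the losses matter only through an effective variance, which the aggregate signal itself reveals. Theorem \ref{thm-hw} makes no reference to source separation, and should apply to other estimators defined by a non-separable loss.

Our results concern the feature-driven parts $X_i\theta_i$, as does the theory in \cite{wk}, and the remainders are controlled in probability. They do not cover the smart meter model of \cite{wk} as written, which penalizes the sources themselves and combines absolute losses with a time-dependent context. Extending Theorem \ref{thm-lip} to such contexts is a natural next step. We also do not know the exact error for nonsmooth losses, or whether $\sqrt{B/\sigma}$ in Theorem \ref{thm-hw} can be improved to $B/\sigma$.

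\end{document}
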